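# A Short Proof That Nonoverlapping Perceptron Networks Are Learnable from Examples and Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hancock, Golea, and Marchand proved that tree-shaped networks of perceptrons, with real inputs and unknown architecture, can be PAC learned in polynomial time using membership queries. We give a simpler proof of their theorem, with the same hypothesis class and the same bounds on examples, queries, and time. The central step is a one-pass routine: from a failed attempt to split off a set of variables, it finds a further variable that belongs to every subnetwork containing the set. The routine works for any set of variables, and its analysis uses only monotonicity and the tree structure. This removes the comparison of weights and the separate searches for boolean and non-boolean inputs on which the original proof rests.

**Keywords:** Perceptron networks, PAC learning, read-once formula, membership queries, modular decomposition

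## 1. Introduction

A learner who is not told the architecture of a neural network must discover which inputs belong together before it can fit any weights. From random examples alone, learning is cryptographically hard even when the network is a tree (Kearns, Li, Pitt, and Valiant, 1987; Kearns and Valiant, 1989). With membership queries, several classes of such *read-once formulas* become learnable. These include formulas over AND, OR, and NOT (Angluin, Hellerstein, and Karpinski, 1993), over unweighted threshold gates (Bshouty, Hancock, Hellerstein, and Karpinski, 1994), and over symmetric and constant fan-in gates (Bshouty, Hancock, and Hellerstein, 1992).

Hancock, Golea, and Marchand (1994) settled the case of weighted threshold gates on real inputs, which they call *nonoverlapping perceptron networks*. Theirs is the only proof of this result that we know. Their algorithm guesses the most influential input of a bottom level unit and collects its siblings. Depending on how that input's weight compares with the threshold and the other weights, it uses one of two different routines, the first of which calls a dual pair of sibling tests. The stated query bound is reached through a further optimization, sketched in the final analysis.

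The contribution of this paper is a proof that needs no such guess and no such cases. We try to split off a set $W$ of variables as a subnetwork. If the attempt fails, we find a new variable lying in every subnetwork that contains $W$ (Lemma 7). The principle is that a variable outside a subnetwork can alter the way $W$ affects the output only by shutting the whole subnetwork off, and it then masks every variable inside. Since this holds for every $W$, a short merging argument finds a split whenever one is needed (Lemma 8).

Several ingredients are borrowed. Our splitting criterion and the divide and conquer plan are those of Hancock *et al.* (1994), who build on Bshouty *et al.* (1992). Moving one partial assignment towards another is the idea of their non-boolean routine. Enlarging a set towards the smallest subfunction containing it is known as *modular closure*, which Bioch (2005) computes for monotone boolean functions given by their prime implicants. Merging cycles of arrows is a familiar device in graph algorithms (Edmonds, 1967). What we believe to be new is the routine of Lemma 7 and its use in Lemma 8. No earlier result on learning read-once formulas is assumed. We quote only the standard PAC sample bound, Sauer's lemma, and the ellipsoid method.

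Section 2 fixes notation, and Section 3 reduces learning to fitting a sample. Section 4 makes the target monotone. Section 5 shows how to test and use a proposed split, and Section 6 shows how to find one. The theorem is stated and proved in Section 7, and Section 8 concludes.

## 2. Definitions

A *perceptron* outputs 1 when $\sum_i w_i x_i \ge \theta$ and 0 otherwise, where the weights $w_i$ and the threshold $\theta$ are real. A *nonoverlapping perceptron network* (NPN) is a rooted tree whose internal nodes, or *units*, are perceptrons and whose leaves are distinct variables from $x_1,\dots,x_n$. The variables take real values, possibly restricted to a subset such as $\{0,1\}$. We refer to a variable by its index.

For the analysis we fix one network $T$ that computes the target. We may assume that every variable occurs in $T$, since a missing one can be attached to the root with weight zero.

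A *task* is a triple $(X,f,M)$. Here $X$ is a set of variables, $f$ is the function on $X$ obtained from the target by fixing the other variables to known constants, and the *sample* $M$ is a list of $m$ assignments to $X$. Evaluating $f$ costs one membership query. A *solution* of the task is an NPN over $X$ that agrees with $f$ on $M$.

A *cluster* of the task is a nonempty set consisting of all the variables of $X$ below some unit of $T$. A subset $W\subseteq X$ is *non-trivial* if $2\le |W|<|X|$.

A *context* for $W\subseteq X$ is an assignment $p$ to $X-W$. We write $f(u,p)$ for the value of $f$ when $W$ is set to $u$ and $X-W$ to $p$. The context is *live* if $f(\cdot,p)$ is not a constant function.

## 3. The learning model and sample complexity

We use the model of Valiant (1984). The learner is given $n$ and $0<\epsilon,\delta<1$, draws labeled examples from an unknown distribution, and may ask for the target's value at points of its choice. With probability at least $1-\delta$ it must output an NPN whose error is at most $\epsilon$.

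The coordinates of the examples are fixed-point numbers of at most $s$ bits. As in Hancock *et al.* (1994), an operation on numbers has unit cost. All our numbers have polynomial length, so the bit complexity is polynomial as well. Logarithms are to base 2.

The *VC dimension* of a class is the largest size of a set of points on which the class realizes every labeling.

LEMMA 1 (Blumer, Ehrenfeucht, Haussler, and Warmuth, 1989). *Let the target belong to a non-trivial, well-behaved¹ class of VC dimension at most $d$. Draw at least*

$$\max\left(\frac4\epsilon\log\frac2\delta,\ \frac{8d}{\epsilon}\log\frac{13}{\epsilon}\right)$$

*random examples. Then with probability at least $1-\delta$, every member of the class that is consistent with them has error at most $\epsilon$.*

We bound the dimension by counting labelings unit by unit, in the manner of Baum and Haussler (1989) and Hancock *et al.* (1994).

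LEMMA 2. *NPNs on $n$ variables have VC dimension less than $13n\log(2en)$.*

**Proof:** A non-root unit with no input, or whose only input is another unit, computes an affine function of its inputs and can be absorbed into its parent. What remains is the root, at most $n-1$ units with several inputs, and at most $n$ units reading a single variable. So there are at most $2n$ units, $3n$ nodes, and $5n$ weights and thresholds. Naming the parent of each node, if it has one, shows that there are at most $(2n+1)^{3n}\le(3n)^{3n}$ trees.

Fix a tree and $d$ points. Half-spaces in $\Re^k$ have VC dimension $k+1$, and a class of dimension $k+1$ labels $d$ points in at most $(d+1)^{k+1}$ ways (Sauer, 1972). Applying this to each unit from the bottom up gives at most $(d+1)^{5n}$ labelings per tree.

Take $d=\lceil 13n\log(2en)\rceil$. Since $\log(2en)\le 2.5n$, we have $d+1\le35n^2$. Since $27\cdot35^5<2\cdot 10^9<(2e)^{13}$, the total number of labelings is at most

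$$(27\cdot35^5\,n^{13})^n<(2en)^{13n}\le2^d. \qquad ■$$

It therefore suffices to find an NPN consistent with

$$m=\max\left(\frac4\epsilon\log\frac2\delta,\ \frac{104n\log(2en)+32n\log\log(4n)}{\epsilon}\log\frac{13}{\epsilon}\right) \tag{1}$$

random examples (rounded up to an integer). Note that $m\ge n$.

## 4. A simplifying reduction

The next lemma contains everything that our search for splits uses about the network.

LEMMA 3. *(a) In each variable, the target is either nondecreasing everywhere or nonincreasing everywhere. (b) If $S$ is a cluster of a task, then $f(\cdot,p)$ is the same function for all live contexts $p$ for $S$.*

**Proof:** Take a node of $T$ and fix the variables that are not at or below it. The output of $T$ is then a function of the value at that node, obtained by composing the units on the path to the root. Each of these is nondecreasing or nonincreasing in its input from the path, according to the sign of that input's weight. So the composition is nondecreasing for all choices of the fixed values, or nonincreasing for all of them.

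At a leaf this is (a). At a unit it gives (b), because there is only one non-constant map $\{0,1\}\to\{0,1\}$ of each kind. ■

We now make the target monotone by a standard step (compare Angluin *et al.*, 1993), which is performed only once. Start with the task given by the random sample, and consider each variable in turn. Query all the examples with that variable reset to its value in the first example.

* If no label changes, fix the variable to that value and delete it from $X$ and from the examples. A solution of the new task also solves the old one.
* If a label changes, the change shows which alternative of Lemma 3(a) holds. If the target is nonincreasing in $x_i$, work with $-x_i$ instead. This negates one weight of $T$, and is undone by negating one weight of the solution.

This takes $O(nm)$ queries. If no variable remains, a constant perceptron fits the sample. Otherwise we may assume from now on that $f$ is *monotone*, that is, nondecreasing in every variable. Fixing further variables preserves this property.

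## 5. Fitting a network: Known partition

### 5.1. *A single perceptron*

When no hidden unit is needed, we use linear programming. We quote the ellipsoid method in the following form (Grötschel, Lovász, and Schrijver, 1988, Chapter 3). Suppose the solution set of $m$ rational linear inequalities in $r$ unknowns contains a ball of radius $\rho\le1$ lying within distance $R\ge2$ of the origin. Given $\rho$ and $R$, a solution is found in $O(r^2\log(R/\rho))$ iterations, each making $O(r^2+rm)$ operations on numbers of polynomial length.

LEMMA 4. *If a task with $d$ variables is solved by a single perceptron, such a perceptron can be found in time $O(d^{4.5}sm)$.*

**Proof:** Scale the examples to integer vectors with entries of absolute value at most $2^s$, and let $r=d+1$. Put $z_b=(b,-1)$ for a positive example $b$ and $z_b=(-b,1)$ for a negative one. The system $z_b\cdot v\ge1$ is feasible, as one sees by slightly lowering the threshold of a consistent perceptron and rescaling. By Cramer's rule it has a solution with entries of absolute value at most $r!\,2^{sr}$.

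Every point within distance $\rho=1/(2r2^s)$ of that solution satisfies the system $z_b\cdot v\ge1/2$, whose solutions $v=(w,\theta)$ are consistent perceptrons. Apply the ellipsoid method to the latter system, with $\log(R/\rho)=O(r(s+\log r))$. The time is $O(r^4(s+\log r)m)=O(d^{4.5}sm)$. ■

### 5.2. *Testing and using a split*

Let $W\subseteq X$ be nonempty. Write each example as $b=(b',b'')$, where $b'$ assigns $W$ and $b''$ assigns $X-W$. A *split* at $W$ consists of a context $p$ and two assignments $u_0,u_1$ to $W$, equal except possibly at one variable $k\in W$, such that every $b\in M$ satisfies

$$f(b',b'')=f(u_y,b''),\qquad\text{where } y=f(b',p). \tag{2}$$

In words, the single bit $y$ can stand in for all of $b'$. We do not require $W$ to be a cluster.

A split defines two tasks. The *lower task* has variables $W$, function $f(\cdot,p)$, and examples $b'$. The *upper task* has variables $(X-W)\cup\{k\}$, with the rest of $W$ fixed as in $u_0$. Its examples are the points $(u_y,b'')$ of (2), restricted to these variables.

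LEMMA 5. *Solutions of the lower and upper tasks can be joined into a solution of the original task.*

**Proof:** Let $h$ solve the lower task, and let $\alpha_0,\alpha_1$ be the values of variable $k$ in $u_0,u_1$. In the upper solution, replace the leaf $k$, if present, by $\alpha_0+(\alpha_1-\alpha_0)h$. The constants are absorbed into the weight and threshold of the parent unit, so the result is an NPN. On $b\in M$ the subnetwork $h$ outputs $y$, and hence the whole network outputs $f(u_y,b'')=f(b)$. ■

An unsuccessful attempt to split will produce evidence that $W$ is not a cluster. Given three assignments $c_1,c_2,c_3$ to $W$, define the *signature* of a context $r$ as

$$\varphi(r)=\big(f(c_1,r),\,f(c_2,r),\,f(c_3,r)\big).$$

The signatures 000 and 111 are called *constant*. A *conflict* at $W$ consists of $c_1,c_2,c_3$ and two contexts $p,q$ whose signatures are different and both non-constant. By Lemma 3(b), there is no conflict at a cluster.

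> **Try-Split**$(W)$
>
> 1. Let $a$ be the first example. If $f(a',b'')=f(b)$ for all $b\in M$, return the split with $u_0=u_1=a'$, $p=a''$, and any $k\in W$.
> 2. Otherwise take $b\in M$ with $f(a',b'')\ne f(b)$, and put $p=b''$. Change $a'$ into $b'$ one variable at a time until the value of $f(\cdot,p)$ changes. Name the last two assignments $u_0,u_1$ so that $f(u_0,p)=0$ and $f(u_1,p)=1$.
> 3. If (2) holds throughout $M$, return this split. Otherwise take an example $b$ that violates (2), and return the conflict with assignments $u_0,u_1,b'$ and contexts $p$ and $q=b''$.

*Figure 1.* Subroutine *Try-Split*.

LEMMA 6. *Try-Split$(W)$ returns a split or a conflict at $W$, using $O(m)$ queries.*

**Proof:** Only the conflict needs checking. The signature $\varphi(p)$ is non-constant by step 2. With $y=f(b',p)$, the entries for $u_y$ and $b'$ are equal in $\varphi(p)$. They are unequal in $\varphi(q)$, because $b$ violates (2). Thus $\varphi(q)$ is non-constant and differs from $\varphi(p)$. The number of queries is $O(m+n)=O(m)$. ■

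## 6. Fitting a network: Unknown partition

### 6.1. *From a conflict to a variable*

Given a conflict at $W$, we move $p$ towards $q$. Call a variable on which they differ *up* if its value is larger in $q$, and *down* otherwise. Write $p^k$ for the current $p$ with variable $k$ set as in $q$, and $p^{jk}$ when both $j$ and $k$ are so set.

The routine in figure 2 keeps a candidate $j$ whose change would alter the signature. It discards each variable whose change would mask that of $j$.

> **Find-Variable**$(W,c_1,c_2,c_3,p,q)$
>
> 1. Let $D$ be the set of variables on which $p$ and $q$ differ. Remove variables $k$ from $D$ one at a time. While $\varphi(p^k)=\varphi(p)$, *copy* $k$, that is, set $p\leftarrow p^k$. At the first $k$ with $\varphi(p^k)\ne\varphi(p)$, leave $p$ unchanged, set $j\leftarrow k$, and go to step 2.
> 2. While $D$ is nonempty, remove a variable $k$ from $D$, choosing one of direction opposite to $j$ whenever possible.
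>    * a. If $\varphi(p^{jk})=\varphi(p^k)$, *discard* $k$.
>    * b. Otherwise, if $\varphi(p^k)=\varphi(p)$, copy $k$.
>    * c. Otherwise set $j\leftarrow k$.
> 3. Return $j$.

*Figure 2.* Subroutine *Find-Variable*.

LEMMA 7. *Given a conflict at $W$, Find-Variable uses $O(n)$ queries and returns a variable of $X-W$ that belongs to every cluster containing $W$.*

**Proof:** Step 1 finds a candidate because $\varphi(p)\ne\varphi(q)$. Each variable costs $O(1)$ queries. The signature $\varphi(p)$ never changes, and every branch of step 2 preserves $\varphi(p^j)\ne\varphi(p)$.

Fix a cluster $S\supseteq W$. Call the variables of $S-W$ *inner* and those of $X-S$ *outer*. Call a context for $W$ *open* if its outer part is a live context for $S$. Both $p$ and $q$ are open, since their signatures are non-constant. Lemma 3(b) gives:

(i) *Open contexts that agree on the inner variables have the same signature.*

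If $k$ is outer and $\varphi(p^k)\ne\varphi(p)$, then by (i) the context $p^k$ is not open, so its outer part alone determines the value of $f$. Hence:

(ii) *If $k$ is outer and $\varphi(p^k)\ne\varphi(p)$, then $\varphi(p^k)$ is constant and is unaffected by changes to inner variables.*

Once $j$ is inner it stays inner. Indeed, an outer $k$ with $\varphi(p^k)\ne\varphi(p)$ then satisfies $\varphi(p^{jk})=\varphi(p^k)$ by (ii), and is discarded. It remains to rule out that $j$ is outer throughout the run.

In that case each inner variable of $D$ is either copied or discarded. They are not all copied, or else (i) would give $\varphi(p)=\varphi(q)$ at the end. Consider the first moment at which an inner variable $k$ is discarded. By step 2a and by (ii) applied to $j$,

$$\varphi(p^k)=\varphi(p^{jk})=\varphi(p^j),$$

and this signature is constant. Suppose it is 111; the case 000 is symmetric.

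Since $f$ is monotone and $\varphi(p)$ contains a 0, both $j$ and $k$ are up. By the rule for choosing $k$, every variable left in $D$ is up as well. All inner variables removed before $k$ were copied. So the context $r$ that takes its inner values from $q$ and its outer values from $p$ satisfies $r\ge p^k$ in every coordinate, which gives $\varphi(r)=111$. But $r$ is open, so $\varphi(r)=\varphi(q)$ by (i), and $\varphi(q)$ is non-constant. This is a contradiction. ■

### 6.2. *Finding a split*

Fix a variable $i$. Each failure to split at a set $B\cup\{i\}$ now yields an implication: a cluster containing $i$ and $B$ must contain a certain other variable. The routine in figure 3 records these implications as arrows.

> **Find-Split**$(i)$
>
> 1. Partition $X-\{i\}$ into *blocks* of one variable each.
> 2. While there are at least two blocks:
>    * a. For each block $B$ that has no arrow, call *Try-Split*$(B\cup\{i\})$. If the result is a split, return it. Otherwise apply *Find-Variable* to the conflict, and draw an arrow from $B$ to the variable returned.
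>    * b. Every block now points into another block, so the arrows contain a cycle of blocks. Merge the blocks of one such cycle into a new block, which has no arrow of its own yet.
> 3. Return "failure".

*Figure 3.* Subroutine *Find-Split*.

LEMMA 8. *Find-Split$(i)$ uses $O(nm)$ queries. It either returns a split at a non-trivial set or fails, and it fails only if no non-trivial cluster contains $i$.*

**Proof:** Each merge reduces the number of blocks, so fewer than $2n$ blocks are ever formed. Each costs $O(m)$ queries by Lemmas 6 and 7. Every set $B\cup\{i\}$ that is tried is non-trivial, since another block exists.

Let $S$ be a non-trivial cluster containing $i$. We claim that each block is always contained in $S$ or disjoint from it. This holds at the start. By Lemma 7, a block contained in $S$ points to a variable of $S$, and hence into another block contained in $S$. So a cycle lies wholly inside or wholly outside $S$, and merging it preserves the claim. Both $S-\{i\}$ and $X-S$ are nonempty, so at least two blocks always remain, and step 3 is never reached. ■

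## 7. Main theorem and analysis

The full algorithm draws $m$ examples, applies the reduction of Section 4, and runs the routine in figure 4. The routine keeps a collection of tasks, initially just one. To *apply* a split is to replace a task by its lower and upper tasks.

> **Fit-Network**
>
> 1. For $i=1,\dots,n$: while some current task contains $i$ and *Find-Split*$(i)$ has not yet been called on it, make that call, and apply the split if one is returned.
> 2. For each task left by step 1, call *Try-Split*$(\{i\})$ for each of its variables $i$ in turn. When a split is returned, apply it, set the lower task aside, and continue with the upper task.
> 3. Solve every task, including those set aside, with a single perceptron (Lemma 4). Join the solutions in the reverse order of the splits (Lemma 5).

*Figure 4.* Routine *Fit-Network*.

THEOREM 1 (Hancock *et al.*, 1994). *NPNs on $n$ inputs are PAC learnable from examples and membership queries, with an NPN as the hypothesis. The learner draws the number $m$ of examples given in (1), makes $O(n^2m)$ membership queries, and takes time $O(n^{4.5}sm)$, where $s$ is the number of bits of precision in the examples.*

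**Proof:** By Lemmas 1, 2, and 5, the algorithm is correct provided that every task reaching step 3 is solved by a single perceptron.

After step 1, no task has a non-trivial cluster. For suppose that some unit of $T$ has below it two variables $i,j$ of a task but not a third variable $k$. That task is, or descends from, a task on which *Find-Split*$(i)$ failed. The latter also contains $i,j,k$, so the same unit gives it a non-trivial cluster containing $i$. This contradicts Lemma 8.

In step 2, the upper task of a split at $\{i\}$ has the same $X$ and $f$ as before. Its sample changes only in variable $i$, which now takes at most two values. If $\{i\}$ is a cluster, such a split is certain to be returned, since a cluster has no conflict. So in every task reaching step 3, *each cluster other than $X$ is a single variable taking at most two values in the sample*. This holds vacuously for the one-variable tasks that were set aside.

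In such a task, let $G$ be the lowest unit of $T$ with all of $X$ below it. Each input to $G$ is a constant, a variable of $X$, or a function of one variable that takes at most two values in the sample. A function on two points is affine. Hence the weighted sum at $G$ agrees on the sample with an affine function of $X$, and the output of $G$ agrees with a perceptron. The function $f$ is this output, its negation, or a constant. On a finite sample each of these is realized by a perceptron, as required.

We turn to the cost. A split in step 1 preserves the sum of $|X|-1$ over all tasks, and both new tasks have at least two variables. So there are fewer than $n$ such splits, and the tasks left by step 1 satisfy $\sum|X|\le2n$.

*Find-Split*$(i)$ fails once for each task that contains $i$ at the end of round $i$. A split loses no variable, so the number of tasks containing $i$ never decreases. The total number of failures is therefore at most the final value of $\sum|X|$. Thus step 1 makes at most $3n$ calls, and $O(n^2m)$ queries by Lemma 8. Section 4, step 2, and labeling the samples for step 3 add $O(nm)$ queries.

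A query is written down in time $O(n)$, so everything except linear programming takes time $O(n^3m)$. The tasks in step 3 have at most $n$ variables each and at most $4n$ in total. By Lemma 4 they are solved in time $O(n^{4.5}sm)$. ■

Every coordinate of every query is copied from the same coordinate of some example. So the algorithm, like the original one, handles any mixture of boolean, integer, and real inputs without knowing their domains.

## 8. Conclusion

We have reproved the theorem of Hancock, Golea, and Marchand with all of its bounds. A single routine turns any failed split into an implication between variables, and merging cycles of implications leads to a successful split.

The proof also separates the two parts of the learning problem. The search for splits depends only on Lemma 3, which holds for any tree of boolean-valued gates that are nondecreasing or nonincreasing in each input. The linear form of the units is needed only to bound the sample size and to fit and join the final perceptrons.

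## Notes

1. Here "non-trivial" excludes certain classes with at most two members, and "well-behaved" is a measurability condition. NPNs satisfy both, being a finite union of semialgebraic families (see the proof of Lemma 2) that includes all half-spaces.
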